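# Scrambling speed and the learnable depth of quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how deep a brick-wall quantum neural network can be and still be learned efficiently in the worst case, given its layout and queries to the network and its inverse. Let $N$ qubits form a periodic lattice of fixed dimension and side $n$. Suppose that the out-of-time-ordered correlator (OTOC) of every gate is within $\delta\le 1/5$ of its smallest possible value. The threshold depth is then $\min\{n,\delta^{-1/2}\}$. At depth $d\le n/4$, layerwise training on an OTOC loss recovers every such network to operator-norm error $\epsilon$ in time $\mathrm{poly}(N,1/\epsilon)\,e^{O(\delta d^2)}$. In particular, all dual-unitary networks are learnable in polynomial time up to depth $n/4$. When $\delta d$ is below a constant, the loss has no barren plateau and gradient descent with random restarts suffices. A polylogarithmic factor above the threshold, every algorithm needs superpolynomially many queries to achieve operator-norm error $1/2$.

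## 1 Introduction

A quantum neural network (QNN) is a circuit whose gates are tuned to reproduce a target, such as an unknown many-body evolution. Scrambling is usually regarded as an obstacle to this task. Deep random networks have exponentially small gradients, known as barren plateaus [2], and scrambling targets cause the same problem [3].

Garcia, Bu and Jaffe [1] expressed the training error of a QNN through out-of-time-ordered correlators (OTOCs) and argued that the OTOC landscape controls training. They asked whether architectures that scramble weakly can escape barren plateaus. Behind this lies a broader question: can an OTOC tell us which networks can be learned efficiently?

We answer the broader question for brick-wall networks, in the worst case, when the target can be run both forward and backward. Suppose that the OTOC of each gate exceeds its minimum by at most $\delta\le1/5$. On a lattice of side $n$, efficient learning in operator norm is possible up to depth $\min\{n,\delta^{-1/2}\}$ and impossible beyond it, up to polylogarithmic factors (Corollary 1). Networks of the fastest gates are learnable at depths proportional to the size of the lattice. The more weakly the gates are allowed to scramble, the sooner learning fails.

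Earlier algorithms reach much smaller depths, although they do not use the inverse of the target. Arbitrary lattice circuits can be learned in polynomial time at constant depth and in quasi-polynomial time at logarithmic depth [4]. Random circuits over discrete gate sets can be learned in polynomial time at logarithmic depth [5, 7], and there is a polynomial query bound for all-to-all layouts [6]. Other results rely on algebraic structure, such as having few non-Clifford gates [8]. OTOCs have been proposed as data for learning [9–11], and their fluctuations in random circuits survive to system-scale depths [12]. To our knowledge, no polynomial-time learner was known for general dual-unitary circuits at superlogarithmic depth.

We borrow several ideas. Removing an outer gate by testing whether a light cone shrinks is the method of Fefferman, Ghosh and Zhan [5]. Kordonowy and Watkins [6] extended it to general layouts, and layerwise training of QNNs appears in [13]. Operators spread at maximal speed in dual-unitary circuits [14, 15], and the slowing of the front under perturbations was studied in [16]. Hiding a search problem or a pseudorandom function in a circuit is a standard route to hardness [4, 17].

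Two steps are new. With continuous gates, the error made in one layer feeds into the next, and a direct estimate grows exponentially with depth. We show that, to first order, OTOC training applies a nearly orthogonal projection to the accumulated error. For the lower bound, we hide a computation in fermionic wave packets of width about $\delta^{-1/2}$, in such a way that the other modes reveal nothing about it.

### 1.1 Background on scrambling

Let $\langle X\rangle=2^{-N}\mathrm{Tr}\,X$ and $\|X\|^2=\langle X^\dagger X\rangle$. The operator norm is $\|X\|_\infty$. For a set $A$ of qubits, let $O_A$ be a uniformly random Pauli string on $A$, with the identity included. The twirl
$$\Phi_A(X)=\mathbb E_{O_A}\,O_AXO_A$$
is the orthogonal projection onto operators that act trivially on $A$. It commutes with multiplication by such operators, and $\Phi_A\Phi_{A'}=\Phi_{A\cup A'}$. The averaged OTOC used in [1], between inputs $A$ and outputs $D$, is
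$$\overline{\mathrm{OTOC}}_{A,D}(U)=\mathbb E_{O_A}\mathbb E_{O_D}\langle UO_AU^\dagger O_DUO_AU^\dagger O_D\rangle=\mathbb E_{O_D}\|\Phi_A(U^\dagger O_DU)\|^2. \tag{1.1}$$

To measure it, prepare a random element of a product eigenbasis of $O_A$, apply $U^\dagger O_DU$, and measure $O_A$. The product of the initial and final eigenvalues is an unbiased estimate. We call this an *echo experiment*.

For a gate $g$ on qubits $a,b$, define the *scrambling deficit*
$$\delta(g)=\overline{\mathrm{OTOC}}_{a,b}(g)-\frac14=\frac14\sum_{\sigma\in\{X,Y,Z\}}\|\Phi_a(g^\dagger\sigma_bg)\|^2. \tag{1.2}$$
It is symmetric in $a$ and $b$ (Appendix A). It equals $3/4$ for product gates and $1/4$ for CNOT. It vanishes exactly for the dual-unitary gates [14]. These include SWAP, iSWAP and $\mathrm{fSim}(\pi/2,\phi)$, dressed with arbitrary single-qubit gates. The deficit measures how quickly operators move, so a circuit with zero deficit may be free or chaotic.

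## 2 Preliminaries

Place $N=n^m$ qubits on a torus of even side $n$ and fixed dimension $m$. The layers of a brick-wall network cycle through the axes. Successive layers along one axis alternate between even and odd bonds. Let $\mathcal C(d,\delta)$ be the set of depth-$d$ networks whose gates all have deficit at most $\delta$. The gates are otherwise arbitrary and may all differ.

The learner knows the layout and $\delta$, and may query the target $U_S$ and its inverse. All operations are noiseless. The error of an output $U$ is its distance from $U_S$, minimized over a global phase.

We label qubits by *worldlines*, which cross at every gate. That is, we write each gate as $g=\mathrm{SWAP}\cdot u$ and move all SWAPs to the end, where they form a known permutation that we discard. Equation (1.2) becomes
$$\sum_\sigma\|\Phi_a(u^\dagger\sigma_au)\|^2\le4\delta \tag{2.1}$$
for either qubit $a$ of $u$.

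Our algorithm also applies beyond lattices. Consider $M$ gates in $T$ nonempty layers of disjoint pairs. Let $\Lambda_t(x)$ be the set of inputs in the past light cone of qubit $x$ after layer $t$. For each gate $e=\{a,b\}$, choose one qubit $a$ as its *probe* and a set $S_e$ of qubits as its *screen*. The layout is *expanding* if this can be done so that, for every gate $e$ in every layer $t$:

1. $a\notin\Lambda_{s-1}(c)$ for every gate $\{a,c\}$ in a layer $s\le t$.
2. $S_e$ is disjoint from $\Lambda_t(a)$.
3. For every other gate $e'$ in layer $t$, one of $e,e'$ has its probe in the screen of the other.

The first condition says that the probe has never received its own information back.

**Lemma 1.** *A brick-wall layout of depth $d\le n/4$ is expanding after each layer is split into at most $2^m$ layers.*

The proof is in Appendix A.

We train from the last layer to the first. Let $V_{>t}$ be the product of the layers already trained. For a candidate $v$ for the gate $e=\{a,b\}$ of layer $t$, set $W=v^\dagger V_{>t}^\dagger U_S$. The loss function is
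$$L_e(v)=\overline{\mathrm{OTOC}}_{S_e,\,b}(W)-\overline{\mathrm{OTOC}}_{S_e\cup\{a\},\,b}(W)=\mathbb E_{O_b}\|\Pi_e(W^\dagger O_bW)\|^2, \tag{2.2}$$
where $\Pi_e=\Phi_{S_e}(1-\Phi_a)$. Given an accuracy $\eta$, *layerwise training* finds, for each gate in the layer, a unitary $v_e$ with
$$L_e(v_e)\le\min_vL_e(v)+\eta^2. \tag{2.3}$$
After layer $1$ has been trained, the remaining single-qubit gates are found by tomography.

## 3 Main results

We first show that the loss of a deep network is governed by a two-qubit landscape. Define
$$L_0(w)=1-\overline{\mathrm{OTOC}}_{a,b}(w),\qquad\kappa=(1-4\delta)^T.$$
The function $L_0$ vanishes exactly when the two-qubit unitary $w$ is a product of single-qubit unitaries.

**Proposition 1.** *Let the target have an expanding layout and deficits at most $\delta\le1/5$. Suppose that $V_{>t}^\dagger$ undoes the layers above $t$ exactly, up to single-qubit gates. Absorb those into the target gate $u_e$. Then*
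$$\kappa\,L_0(v^\dagger u_e)\le L_e(v)\le L_0(v^\dagger u_e). \tag{3.1}$$

This is proved in Appendix B. For dual-unitary targets the two bounds coincide, so the ideal landscape is independent of the depth and width of the network.

### 3.1 Training below the threshold

Our first theorem accounts for the errors that Proposition 1 leaves out.

**Theorem 1.** *Fix a known expanding layout with $N$ qubits, $M$ gates and $T$ layers, and let $\delta\le1/5$. For every target on this layout with deficits at most $\delta$, layerwise training returns, with probability at least $0.99$, a network on the same layout with operator-norm error at most $\epsilon$. The running time and the number of queries to $U_S$ and $U_S^\dagger$ are*
$$\mathrm{poly}(N,M,1/\epsilon)\,e^{O(\delta T^2)}. \tag{3.2}$$

The proof is in Appendix C. The algorithm uses product inputs, single-qubit measurements and no ancillas.

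When $\delta=0$, each gate can be given its own layer and an empty screen, so only the first layout condition matters. For example, controlled gates satisfy (2.1) with $\delta=0$. Theorem 1 therefore learns any circuit of controlled gates on the pairs $(1,2),(1,3),(2,3),(1,4),\dots$, with arbitrary single-qubit gates between them. This is the layout of the quantum Fourier transform, and the larger index serves as the probe.

For small $\delta T$, the minimization can be done by gradient descent.

**Proposition 2.** *There is a universal $c>0$ with the following property. Let $\delta T\le c$ in Theorem 1, and suppose that all gates trained so far satisfy (2.3). Then $\mathbb E_v|\nabla L_e(v)|^2\ge c$ for Haar random $v$. Gradient descent from such a $v$, with a suitable constant step size and gradient estimates of accuracy $c\eta$, achieves (2.3) in $O(\log(1/\eta))$ steps with probability at least $c$.*

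The proof is in Appendix D. Thus no stage of training has a barren plateau, and $O(\log M)$ random restarts per gate suffice.

### 3.2 Hardness above the threshold

Put
$$d_*=\min\{n,\delta^{-1/2}\},$$
with $d_*=n$ when $\delta=0$. For a Boolean function $f$, let $C_f|x,y\rangle=|x,y\oplus f(x)\rangle$, extended by the identity to $N$ qubits. The next proposition hides $C_f$ in a network.

**Proposition 3.** *Let $0\le\delta\le1/5$ and $\log N\le k\le\mathrm{polylog}\,N$, with $N$ large. There is $d_0=d_*\,\mathrm{poly}(k)$ such that the following holds for each $d\ge d_0$. For every $f$ on $k$ bits computed by a formula of depth $O(\log k)$, there is $U_f\in\mathcal C(d,\delta)$ with*
$$\|U_f-J_1C_fJ_2\|_\infty\le2^{-k}. \tag{3.3}$$
*The unitaries $J_1,J_2$ have polynomial-size circuits and do not depend on $f$.*

We prove this in Appendix E. The bound holds on the whole Hilbert space, so no choice of input reveals more than a query to $f$ would.

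To treat error on average inputs, we use the following assumption. Candidates based on learning with errors are given in [18, 19].

**Assumption A.** For some $0<\gamma<1$, there is a keyed family of Boolean functions on $k$ bits with formulas of depth $O(\log k)$. Quantum circuits of size $2^{k^\gamma}$, making superposition queries, distinguish it from a random function with advantage at most $1/10$.

**Theorem 2.** *There are constants $c_1,c_2$ such that the following hold for large $N$ and every $0\le\delta\le1/5$.*

*(a) If $d\ge d_*\log^{c_1}N$, any algorithm that learns every target in $\mathcal C(d,\delta)$ to operator-norm error $1/2$, with probability $2/3$, makes $N^{\Omega(\log N)}$ queries to $U_S$ and $U_S^\dagger$.*

*(b) Under Assumption A, if $d_*\log^{c_2}N\le d\le\mathrm{poly}(N)$, no polynomial-time quantum algorithm with these queries outputs, for every target in $\mathcal C(d,\delta)$ and with probability $2/3$, an $N$-qubit circuit with error at most $1/10$ in the norm $\|\cdot\|$.*

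The proof is in Appendix F. Combining part (a) with Lemma 1 and Theorem 1 gives the threshold.

**Corollary 1.** *Let $0\le\delta\le1/5$. Given queries to $U_S$ and $U_S^\dagger$, the class $\mathcal C(d,\delta)$ is learnable in operator norm in polynomial time when*
$$d\le\min\big\{n/4,\ \sqrt{(\log N)/\delta}\big\}.$$
*It is not learnable in operator norm with polynomially many queries when $d\ge\min\{n,\delta^{-1/2}\}\log^{c_1}N$.*

## 4 Discussion

With time reversal, a bound on the OTOC of individual gates determines the worst-case learnable depth of a brick-wall network, up to polylogarithmic factors. This supports the view of [1] that scrambling regulates training, but the favorable regime is that of the fastest gates. They keep a signal of order one at the edge of the light cone.

Strength of the signal is not the whole explanation. By Proposition 1, the signal persists to depth of order $\min\{n,1/\delta\}$, while learning already fails near $\min\{n,\delta^{-1/2}\}$. At that depth, small deviations from maximal speed can add coherently and trap information inside the light cone.

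The lower bound concerns worst-case targets. It does not say that every weakly scrambling network is hard to train. Our loss also differs from that of [1], since it calls $U_S^\dagger$. We have not optimized the polynomial in (3.2), and its degree is large. We leave open whether dual-unitary networks can be learned at linear depth without time reversal.

## A Properties of gates and layouts

Let $\mathfrak h$ be the real span of the nine operators $\sigma_a\sigma'_b$ with $\sigma,\sigma'\in\{X,Y,Z\}$. Every $H\in\mathfrak h$ satisfies $\Phi_aH=\Phi_bH=0$ and $\|H\|_\infty\le2\|H\|$.

**Lemma 2.** *Every two-qubit unitary can be written as $w=ke^{iH}$, with $k$ a product unitary, $H\in\mathfrak h$, and $\|H\|^2\le\frac{\pi^2}{4}L_0(w)$.*

*Proof.* The canonical decomposition [20] gives
$$w=k_1e^{i(\alpha_1XX+\alpha_2YY+\alpha_3ZZ)}k_2,$$
with $k_1,k_2$ product unitaries and $|\alpha_j|\le\pi/4$. Product unitaries do not change the averaged OTOC. Conjugating $Z_b$ by the middle factor and applying $\Phi_a$ gives $\cos2\alpha_1\cos2\alpha_2\,Z_b$, and similarly for $X_b$ and $Y_b$. With $\lambda_j=\cos^22\alpha_j$,
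$$\overline{\mathrm{OTOC}}_{a,b}(w)=\tfrac14(1+\lambda_1\lambda_2+\lambda_2\lambda_3+\lambda_3\lambda_1). \tag{A.1}$$
Hence
$$L_0(w)\ge\frac14\sum_j(1-\lambda_j)\ge\frac4{\pi^2}\sum_j\alpha_j^2.$$
Take $k=k_1k_2$ and $H=k_2^\dagger(\alpha_1XX+\alpha_2YY+\alpha_3ZZ)k_2$. ∎

Equation (A.1) shows that the deficit is symmetric. It vanishes exactly when at least two angles equal $\pm\pi/4$, which characterizes dual-unitary gates [14].

*Proof of Lemma 1.* Along each axis, a worldline moves one site per layer of that axis, always in the same direction. Its past light cone is a box. After $s\ge1$ layers along an axis, the corresponding side is an arc of $2s\le n/2$ sites. The ends of this arc are the starting coordinates of the worldline and of its latest partner along that axis. Just before they meet, the arc of each omits the starting coordinate of the other. This gives condition 1 for either choice of probe.

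Take the complement of the box as the screen, which gives condition 2. The probe starts at a corner of its box. Split each layer according to the $2^m$ directions of motion of the probes. Within a group, the boxes are distinct translates with the same corner marked. Their sides are at most $n/2$, so two of them cannot each contain the marked corner of the other. This gives condition 3. ∎

## B Proof of Proposition 1

Fix $e=\{a,b\}$ in layer $t$. Write $U_s$ for layer $s$ of the target, $U_{\le t}=U_t\cdots U_1$, and $\hat X=U_{\le t-1}^\dagger XU_{\le t-1}$.

**Lemma 3.** *If $X$ acts on $\{a,b\}$ and $\Phi_aX=0$, then $\|(1-\Phi_a)\hat X\|^2\ge\kappa\|X\|^2$.*

*Proof.* Put $X_{t-1}=X$ and $X_{s-1}=U_s^\dagger X_sU_s$. Conjugation by a gate that does not touch $a$ commutes with $\Phi_a$. It therefore suffices to consider a gate $u$ on $\{a,c\}$ in a layer $s<t$.

We claim that $X_s$ is trivial on $c$. Otherwise a path leads from $c$, after layer $s$, to an input of $e$. Consider the first gate $\{a,c'\}$ at which this path meets $a$, which may be $e$ itself. Then $a$ is already in the past light cone of $c'$, contradicting condition 1.

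Hence $\Phi_aX_s$ is trivial on both $a$ and $c$, and commutes with $u$. The remainder has the form $Y=\sum_\sigma\sigma_a\otimes Y_\sigma$, with each $Y_\sigma$ trivial on $a$ and $c$. The Cauchy–Schwarz inequality and (2.1) give
$$\|\Phi_a(u^\dagger Yu)\|\le\sum_\sigma\|\Phi_a(u^\dagger\sigma_au)\|\,\|Y_\sigma\|\le2\sqrt\delta\,\|Y\|.$$
Thus $\|(1-\Phi_a)X_{s-1}\|^2\ge(1-4\delta)\|(1-\Phi_a)X_s\|^2$. Iterate over $s$. ∎

Under the hypothesis of Proposition 1, $W^\dagger O_bW=\hat X$, where $X=w^\dagger O_bw$ and $w=v^\dagger u_e$. Split $X=X'+X''$ with $X'=\Phi_aX$.

By condition 2, $\hat X$ is trivial on $S_e$. The operator $X'$ acts only on $b$, so $\hat X'$ is trivial on $a$ by condition 1. Therefore $\Pi_e\hat X=(1-\Phi_a)\hat X''$. By Lemma 3, its squared norm lies between $\kappa\|X''\|^2$ and $\|X''\|^2$. Since $\mathbb E_{O_b}\|X''\|^2=L_0(w)$, this proves (3.1). ∎

## C Proof of Theorem 1

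We may assume $\epsilon\le1$. For a small universal constant $c_0$, set
$$\Gamma=\kappa^{-T/2}=e^{O(\delta T^2)},\qquad\eta=\frac{c_0\,\epsilon}{NM^6\Gamma^6}.$$

Each loss is a polynomial of degree at most four in the entries of $v$ and $\bar v$. It therefore lies in a fixed finite-dimensional space of functions on $\mathrm U(4)$. Echo experiments at a constant number of fixed points determine it uniformly to accuracy $\eta^2/4$, and a grid search then achieves (2.3). Using $O(\eta^{-4}\log 2M)$ experiments per gate, all gates succeed with probability at least $0.995$. We assume from now on that they do.

### C.1 The accumulated error

We maintain a representation
$$V_{>t}^\dagger U_S=K_t\,U_{\le t}\,E_t, \tag{C.1}$$
where $K_t$ is a product of single-qubit unitaries and $K_T=E_T=1$.

For a gate $e$ of layer $t$, let $k_e$ be the part of $K_t$ on its two qubits, and put $w=v^\dagger k_eu_e$. The other gates of the layer commute with operators on $e$, so
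$$W^\dagger O_bW=E_t^\dagger\,\hat w^\dagger\hat O_b\hat w\,E_t. \tag{C.2}$$
Multiplying $w$ on the left by a product unitary rotates the three Pauli operators on $b$ among themselves. It therefore leaves $L_e$ unchanged.

For the trained gate, write $v_e^\dagger k_eu_e=k'_ee^{iH_e}$ as in Lemma 2. Then (C.1) holds at $t-1$ with $E_{t-1}=\exp(i\sum_e\hat H_e)E_t$, where the sum runs over layer $t$. Starting from $\Xi_T=0$ and $\rho_T=0$, define
$$\Xi_{t-1}=\Xi_t+\sum_e\hat H_e,\qquad\rho_{t-1}=\rho_t+\sum_e\|H_e\|_\infty.$$
Expanding the product of exponentials gives
$$\|E_t-1\|_\infty\le\rho_t,\qquad\|\Xi_t\|_\infty\le\rho_t,\qquad\|E_t-1-i\Xi_t\|_\infty\le\rho_t^2/2. \tag{C.3}$$

### C.2 A nearly orthogonal projection

Fix layer $t$ and work in the real Hilbert space of Hermitian operators. Let $\hat{\mathfrak h}_e$ be the space $\mathfrak h$ on gate $e$, conjugated by $U_{\le t-1}$. These spaces are mutually orthogonal.

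Define the orthogonal projection $\hat\Phi_b(X)=\mathbb E_{O_b}\hat O_bX\hat O_b$. Since $\hat O_b$ is trivial on $S_e\cup\{a\}$, multiplication by $\hat O_b$ commutes with $\Pi_e$. Hence
$$Q_e=\Pi_e(1-\hat\Phi_b)$$
is an orthogonal projection. For distinct gates $e,e'$ of the layer, it has three properties.

(i) $\|Q_eh\|^2\ge\kappa\|h\|^2$ for $h\in\hat{\mathfrak h}_e$. Indeed $\hat\Phi_bh=0$ and $\Phi_{S_e}h=h$, so Lemma 3 applies.

(ii) $Q_eh=0$ for $h\in\hat{\mathfrak h}_{e'}$, because $h$ commutes with every $\hat O_b$.

(iii) $Q_eQ_{e'}=0$, because $\Pi_e\Pi_{e'}=0$ by condition 3.

Let $h_e(\Xi)$ minimize $\|Q_e(\Xi-h)\|$ over $h\in\hat{\mathfrak h}_e$. By (i), it is unique and linear in $\Xi$. Also $\|Q_eh_e(\Xi)\|\le\|Q_e\Xi\|$, since the former vector is an orthogonal projection of the latter.

Set $\mathcal P\Xi=\sum_eh_e(\Xi)$. By (ii), $\mathcal P$ is a projection onto $\bigoplus_e\hat{\mathfrak h}_e$, though not necessarily an orthogonal one. By (i) and (iii),
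$$\|\mathcal P\Xi\|^2=\sum_e\|h_e(\Xi)\|^2\le\kappa^{-1}\sum_e\|Q_e\Xi\|^2\le\kappa^{-1}\|\Xi\|^2. \tag{C.4}$$
Any projection $\mathcal P\ne0,1$ on a Hilbert space has the same operator norm as $1-\mathcal P$ [21]. Therefore
$$\|(1-\mathcal P)\Xi\|\le\kappa^{-1/2}\|\Xi\|. \tag{C.5}$$

### C.3 Training one layer

Write $\Xi=\Xi_t$, $\rho=\rho_t$ and $r=\kappa^{-1/2}(\rho+\eta)$. Assume $r\le1$.

We first show that the trained gate is close to the ideal minimum. By (C.2) and (C.3), replacing $E_t$ by $1$ changes $\sqrt{L_e}$ by at most $2\rho$. Proposition 1 then gives $\min L_e\le4\rho^2$. Together with (2.3), it also gives
$$\kappa L_0(e^{iH_e})\le(4\rho+\eta)^2.$$
Thus $\|H_e\|=O(r)$ by Lemma 2. By (C.4), we also have $\|h_e(\Xi)\|\le r$.

For $w=e^{iH}$ with $H\in\mathfrak h$ and $\|H\|=O(r)$, the operator in (C.2) equals
$$\hat O_b+i[\hat O_b,\hat H+\Xi]+O(r^2)$$
in operator norm. We have $\Pi_e\hat O_b=0$ and $\mathbb E_{O_b}\|[\hat O_b,X]\|^2=2\|(1-\hat\Phi_b)X\|^2$ for every $X$. It follows that
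$$L_e=2\|Q_e(\hat H+\Xi)\|^2+O(r^3), \tag{C.6}$$
with a universal implied constant. The definition of $h_e$ gives the orthogonal decomposition
$$\|Q_e(\hat H+\Xi)\|^2=\|Q_e(\hat H+h_e(\Xi))\|^2+\|Q_e(\Xi-h_e(\Xi))\|^2.$$
Use (2.3) to compare $\hat H=\hat H_e$ with $\hat H=-h_e(\Xi)$. By (i),
$$2\kappa\,\|\hat H_e+h_e(\Xi)\|^2\le\eta^2+Cr^3$$
for a universal $C$.

Suppose that $Cr^3\le\eta^2$, and let $M_t$ be the number of gates in the layer. Since
$$\Xi_{t-1}=(1-\mathcal P)\Xi_t+\sum_e\big(\hat H_e+h_e(\Xi_t)\big),$$
inequality (C.5) yields
$$\|\Xi_{t-1}\|\le\kappa^{-1/2}\big(\|\Xi_t\|+M_t\eta\big). \tag{C.7}$$

### C.4 Closing the induction

Suppose that (C.7) holds for all layers above $t$. Then $\|\Xi_s\|\le M\Gamma\eta$ for $s\ge t$.

For a gate of layer $s>t$, the operator $\hat H_e$ is an orthogonal component of $\Xi_{s-1}-\Xi_s$. Hence $\|H_e\|_\infty\le4M\Gamma\eta$, and
$$\rho_t\le4M^2\Gamma\eta,\qquad r\le5M^2\Gamma^2\eta.$$
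For small $c_0$ this implies $r\le1$ and $Cr^3\le\eta^2$. So (C.7) holds for layer $t$ as well.

At the end, $V_{>0}^\dagger U_S=K_0E_0$ with $\|E_0-1\|_\infty\le4c_0\epsilon/N$. Single-qubit process tomography finds every factor of $K_0$, up to a phase, to error $O(c_0\epsilon/N)$. It takes polynomial time and succeeds with probability at least $0.995$. Call the estimate $\tilde K_0$. The network $V_{>0}\tilde K_0$ has error $O(c_0\epsilon)\le\epsilon$, and the factors of $\tilde K_0$ can be absorbed into its gates. The total cost is $\mathrm{poly}(N,M,1/\eta)$. ∎

## D Proof of Proposition 2

As functions of $w$, both $L_e$ and $L_0$ are invariant under left multiplication by product unitaries. We regard them as functions on the corresponding compact quotient of $\mathrm U(4)$. Gradient descent in $v$ projects to gradient descent on this quotient.

By Proposition 1 and (C.3),
$$\sup|L_e-L_0|\le1-\kappa+4\rho_t\le4\delta T+16c_0.$$
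Both functions lie in one fixed finite-dimensional space, on which all norms are equivalent. Their $C^2$ distance is therefore $O(\delta T+c_0)$, which is as small as we wish. Since $L_0$ is a fixed nonconstant function, the bound on the mean squared gradient follows.

By Lemma 2, $L_0$ has a single zero on the quotient and is at least a constant times the squared distance from it. So this minimum is nondegenerate. Hence $L_e$ is smooth and strongly convex on a fixed ball around that point, with universal constants, and its global minimizer lies close to the center.

A Haar random start falls in a smaller concentric ball with constant probability. From there, gradient descent with a small constant step contracts the distance to the minimizer by a constant factor per step. Gradient errors of size $c\eta$ add $O(c\eta)$ to the final distance. After $O(\log(1/\eta))$ steps, the excess loss is at most $\eta^2$. ∎

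## E Proof of Proposition 3

It suffices to work on a ring of $n$ sites. For $m>1$, use one line along the first axis and take all other gates to be SWAP. The other layers move this line rigidly, and the depth grows by a factor $m$. Extra layers of SWAP gates handle $d>d_0$.

### E.1 Programming a circuit by signs

We write $C_f$ as a circuit of $\mathrm{poly}(k)$ gates $\mathrm{CZ}$ and $e^{\pm i\pi Y/16}$ on $k+4$ qubits, in which *only the signs depend on $f$*.

Ben-Or and Cleve [22] proved the following. For a formula of depth $h$ over $\mathbb F_2$, the map
$$(y_1,y_2,y_3)\mapsto(y_1+y_2f(x),\,y_2,\,y_3)$$
is a product of at most $4^h$ steps of the form $y_i\mapsto y_i+y_jx_l$ or $y_i\mapsto y_i+y_j$. Running this program twice, and flipping $y_2$ after each run, adds $f(x)$ to $y_1$. So $C_f$ is a product of $\mathrm{poly}(k)$ NOT, CNOT and Toffoli gates, with no initialized ancillas.

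Consider one such gate, acting on a set $A$ with $|A|\le3$. A rotation $e^{\pm i\pi Y/4}$ of its target conjugates it to $1-2P_A$, where $P_A=\prod_{j\in A}(1-Z_j)/2$. With one spare qubit $o$,
$$1-2P_A=e^{i\pi P_AY_o}=\prod_{A'\subseteq A}\exp\Big(i\pi\,2^{-|A|}(-1)^{|A'|}\,Y_o\prod_{j\in A'}Z_j\Big).$$
Each factor is a $Y$ rotation of $o$ conjugated by CZ gates. Its angle is an even multiple of $\pi/16$, so it splits into an even number of rotations by $\pm\pi/16$. Alternating their signs switches the gate off. At each step of the program, we list all $O(k^3)$ possible gates and switch on at most one.

### E.2 Depth proportional to $n$

On the ring, every right-moving worldline meets every left-moving one once in each $n/2$ layers. At a meeting, we may apply the identity, CZ or CNOT, with arbitrary single-qubit gates, at zero deficit.

Store the $k+4$ qubits on right movers. To apply CZ to two of them, swap one onto a left mover using three CNOTs, apply CZ, and swap it back. This implements $C_f$ exactly, up to a known permutation, in depth $n\,\mathrm{poly}(k)$.

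This proves the proposition when $n\le\delta^{-1/2}\mathrm{poly}(k)$. In the remaining case $\delta>0$ and $\log(1/\delta)=O(k)$, and the ring is longer than the construction below together with its light cones.

### E.3 Fermionic gates

Apply the Jordan–Wigner transformation, cutting the ring far from the construction. Site $x$ carries a fermionic mode with occupation $\nu_x$ and Majorana operators $\gamma_x,\gamma'_x$, which we call its two *flavors*. See [23] for computation with such modes.

We use gates $g=\mathrm{fSWAP}\cdot u$, where $\mathrm{fSWAP}=\mathrm{SWAP}\cdot\mathrm{CZ}$ exchanges neighboring modes and has zero deficit. The factor $u$ is one of
$$1,\qquad(-1)^{\nu_x\nu_y},\qquad e^{\theta\gamma_x\gamma_y/2}e^{\theta'\gamma'_x\gamma'_y/2}\quad\text{with }|\theta|,|\theta'|\le\arcsin\beta,$$
where $\beta=\sqrt{\delta/8}$. The first two choices have zero deficit. For the third, (1.2) gives
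$$\delta(g)\le3\|u-1\|_\infty^2\le3\pi^2\beta^2/4\le\delta.$$

Move all fSWAP gates to the end. Each $u$ then acts on the modes of two crossing worldlines. Number the right movers $\mathsf R_i$ from right to left and the left movers $\mathsf L_j$ from left to right, so that they meet in layer $i+j-1$.

Group each family into blocks of $\ell$ consecutive worldlines. Two blocks cross in an $\ell\times\ell$ grid of gates. These crossings form a coarse brick wall, and $T'$ coarse layers fit in depth $(T'+1)\ell$. Choosing $u=(-1)^{\nu_x\nu_y}$ throughout a grid gives the *parity gate* $(-1)^{\mathcal N_{\mathsf R}\mathcal N_{\mathsf L}}$, where $\mathcal N$ is the total occupation of a block.

### E.4 Coupling exactly one mode of each block

Fix one flavor. Conjugation by $e^{\theta\gamma_x\gamma_y/2}$ acts on the coefficients of $r\gamma_x+l\gamma_y$ as
$$(r,l)\mapsto(r\cos\theta+l\sin\theta,\ l\cos\theta-r\sin\theta). \tag{E.1}$$
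A grid of angles $\theta_{ij}$ thus defines an orthogonal matrix $\Omega$ on $\mathbb R^\ell\oplus\mathbb R^\ell$.

A *profile* is a sequence $0=F_0<F_1<\dots<F_\ell=1$. Its *packet* is the unit vector $\psi_i=\sqrt{F_i-F_{i-1}}$. The next lemma is a discrete analogue of shaped-pulse state transfer [24] and of the one-soliton solutions of coupled wave equations.

**Lemma 4.** *Let the two blocks have profiles $F,G$ with packets $\psi,\chi$. Let $|\varphi|<\pi/2$ and $\tau=\tan\varphi$. Choose $|\theta_{ij}|<\pi/2$ by*
$$\sin\theta_{ij}=\frac{\tau\psi_i\chi_j}{\sqrt{\Delta_{ij}\Delta_{i-1,j-1}}},\qquad\Delta_{ij}=1+\tau^2F_iG_j. \tag{E.2}$$
*Then $\Omega=(B_{\mathsf R}\oplus B_{\mathsf L})\,\mathrm{Rot}(\varphi)$. Here $\mathrm{Rot}(\varphi)$ rotates the plane of $\psi\oplus0$ and $0\oplus\chi$ as in (E.1), and fixes its orthogonal complement. The matrices $B_{\mathsf R},B_{\mathsf L}\in\mathrm{SO}(\ell)$ do not depend on the sign of $\varphi$. They map $\psi,\chi$ to the packets $\tilde\psi,\tilde\chi$ of the profiles*
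$$\tilde F_i=\frac{(1+\tau^2)F_i}{1+\tau^2F_i},\qquad\tilde G_j=\frac{(1+\tau^2)G_j}{1+\tau^2G_j}. \tag{E.3}$$

*Proof.* Expanding the products gives $\Delta_{ij}\Delta_{i-1,j-1}-\Delta_{i-1,j}\Delta_{i,j-1}=\tau^2\psi_i^2\chi_j^2$. Hence the angles exist and
$$\cos^2\theta_{ij}=\frac{\Delta_{i-1,j}\Delta_{i,j-1}}{\Delta_{ij}\Delta_{i-1,j-1}}. \tag{E.4}$$
For the input $\alpha\psi\oplus\alpha'\chi$, we claim that the amplitudes leaving the gate $(i,j)$ are
$$r_{ij}=\frac{\psi_i(\alpha+\alpha'\tau G_j)}{\sqrt{\Delta_{ij}\Delta_{i-1,j}}},\qquad l_{ij}=\frac{\chi_j(\alpha'-\alpha\tau F_i)}{\sqrt{\Delta_{ij}\Delta_{i,j-1}}}.$$
The values $r_{i0}$ and $l_{0j}$ agree with the input. After clearing denominators, the statement that (E.1) maps $(r_{i,j-1},l_{i-1,j})$ to $(r_{ij},l_{ij})$ becomes
$$(\alpha+\alpha'\tau G_{j-1})\Delta_{i-1,j}+\tau\chi_j^2(\alpha'-\alpha\tau F_{i-1})=(\alpha+\alpha'\tau G_j)\Delta_{i-1,j-1},$$
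$$(\alpha'-\alpha\tau F_{i-1})\Delta_{i,j-1}-\tau\psi_i^2(\alpha+\alpha'\tau G_{j-1})=(\alpha'-\alpha\tau F_i)\Delta_{i-1,j-1}.$$
Both identities follow by comparing the coefficients of $\alpha$ and $\alpha'$. The output is therefore
$$r_{i\ell}=(\alpha\cos\varphi+\alpha'\sin\varphi)\,\tilde\psi_i,\qquad l_{\ell j}=(\alpha'\cos\varphi-\alpha\sin\varphi)\,\tilde\chi_j.$$
So the orthogonal matrix $B=\Omega\,\mathrm{Rot}(\varphi)^{-1}$ maps $\psi\oplus0$ to $\tilde\psi\oplus0$ and $0\oplus\chi$ to $0\oplus\tilde\chi$.

Amplitude that leaves $\mathsf R_i$ can reach only right movers of larger index. The block $\Omega_{\mathsf{RR}}$ is thus triangular, and (E.4) telescopes to
$$\det\Omega_{\mathsf{RR}}=\prod_{i,j}\cos\theta_{ij}=\Delta_{\ell\ell}^{-1/2}=\cos\varphi.$$
Since $B_{\mathsf{RL}}\chi=0$, we also have $\Omega_{\mathsf{RR}}=B_{\mathsf{RR}}\mathrm{Rot}(\varphi)_{\mathsf{RR}}$. The last factor has determinant $\cos\varphi$, so $\det B_{\mathsf{RR}}=1$. A contraction with determinant one is orthogonal. Hence $B$ is block diagonal, and both blocks lie in $\mathrm{SO}(\ell)$ because $\det B=1$.

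Reversing $\varphi$ conjugates both $\Omega$ and $\mathrm{Rot}(\varphi)$ by $1\oplus(-1)$. This leaves the block-diagonal matrix $B$ unchanged. ∎

We now choose profiles that keep every angle small. For $\mu\ge1$, let
$$\frac{F_i}{1-F_i}=\frac\mu\beta(1+\beta)^{i-\ell+1},\qquad1\le i<\ell.$$
Then $\psi_i^2\le\beta F_{i-1}$ for $2\le i\le\ell$. If both profiles have this form, (E.2) gives
$$\sin^2\theta_{ij}\le\frac{\beta^2\tau^2F_{i-1}G_{j-1}}{\Delta_{i-1,j-1}}\le\beta^2\qquad(i,j\ge2).$$

The update (E.3) preserves the form and multiplies $\mu$ by $1/\cos^2\varphi$. Start each block and flavor at $\mu=1$, and use at most $T'$ rotations on it, each with $\cos\varphi\ge\zeta$. If $i=1$ or $j=1$, then
$$\sin^2\theta_{ij}\le\tau^2\max\{F_1,G_1\}\le\zeta^{-2T'}\beta^{-1}(1+\beta)^{2-\ell}.$$
This is at most $\beta^2$ for some
$$\ell=O\big(\beta^{-1}[T'\log(1/\zeta)+\log(1/\beta)]\big). \tag{E.5}$$

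### E.5 The coarse circuit

Apply Lemma 4 at each rotation crossing, using the current profiles. Each $B_{\mathsf R}$ or $B_{\mathsf L}$ is implemented by an even Gaussian unitary within one block. It commutes with all block parities and takes the old packet to the new one. We may therefore move all these unitaries to the end. Their product does not depend on the signs of the rotations.

In the circuit that remains, each block has one distinguished mode, its *slot*, formed from the two flavors of the initial packet. The parity $p$ of the other modes of the block is conserved. At each crossing we can choose among four gates:

- The identity.
- A rotation of the first flavors of the two slots by $\varphi=\pm\pi/8$.
- An *exchange* of the slots, which rotates both flavors by $\pi/2$. We realize it with $\cos\varphi=\zeta$, at operator-norm error $O(\zeta)$.
- The parity gate $(-1)^{(\nu+p)(\nu'+p')}$, where $\nu,\nu'$ are the slot occupations.

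At an identity crossing, the contents of the slots pass each other. At an exchange, they stay in their coarse positions, up to a known sign. Odd–even transposition sorting therefore produces any arrangement of the contents of a window of $O(k)$ positions in $O(k)$ coarse layers. We use exchanges at the two ends of the window, and keep the modes in use away from the ends between sorts.

Move the exchanges to the end as well. Every other gate then acts on the original slot modes that were routed to it.

Encode each qubit of Appendix E.1 in three slot modes with occupations $x,y,z$. Its logical operators are
$$\bar Z=(-1)^{x+z},\qquad\bar Y=i\gamma^{(x)}\gamma^{(y)},$$
where $\gamma^{(x)},\gamma^{(y)}$ are the first flavors of the first two modes. These are anticommuting Hermitian involutions, and those of different qubits commute. They all commute with the *spectator bits*: $x+y\bmod2$ and $z$ for every qubit, and $p$ for every block.

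A rotation by $\pm\pi/8$ between the first two modes implements $e^{\mp i\pi\bar Y/16}$. Signs acquired in routing are known and are compensated in the choice of $\varphi$.

For a logical CZ between $(x,y,z)$ and $(x',y',z')$, take three consecutive right-moving blocks about to cross three consecutive left-moving blocks. Number each triple in order of arrival. Load the right-moving slots with $x,z',y$ and the left-moving slots with $x',z,y'$. In three coarse layers, apply:

1. The parity gate at crossing $(1,1)$.
2. Exchanges at crossings $(1,2)$ and $(2,1)$.
3. Parity gates at crossings $(1,3)$ and $(3,1)$.

All other crossings in these layers are identities. Let $p_i$ and $q_j$ be the conserved parities of the right-moving and left-moving blocks. The result is $(-1)^\Theta$, where
$$\Theta=(x+p_1)(x'+q_1)+(z+p_1)(y'+q_3)+(y+p_3)(z'+q_1).$$
Substitute $y=x+s$ and $y'=x'+s'$, where $s,s'$ are spectator bits. The terms $xq_1$ and $p_1x'$ each occur twice. Modulo two,
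$$\Theta=(x+z)(x'+z')+\text{a function of spectator bits}.$$
The first term is the logical CZ. The second gives a unitary that commutes with all logical gates and does not depend on $f$, so we move it to the end.

This runs the circuit of Appendix E.1 with $\mathrm{poly}(k)$ coarse gates in $T'=\mathrm{poly}(k)$ layers. The function $f$ enters only through signs of rotations, so nothing that was moved to the end depends on $f$.

A Gaussian unitary takes each slot to a single site, where the logical operators become Pauli strings. A Clifford unitary then takes them to $Y_j$ and $Z_j$. Let $J_2$ be the product of these two polynomial-size circuits. We have shown that, for some unitary $J$ independent of $f$,
$$\|U_f-JC_fJ_2\|_\infty\le\zeta\,\mathrm{poly}(k).$$
Set $J_1=U_0J_2^\dagger$, where $U_0$ is the network for the zero function. This has a polynomial-size circuit, and replacing $J$ by $J_1$ at most doubles the error.

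Choosing $\zeta=2^{-k}/\mathrm{poly}(k)$ gives (3.3). By (E.5), the depth and width of the construction are $\delta^{-1/2}\mathrm{poly}(k)$. ∎

## F Proof of Theorem 2

By (3.3), one query to $C_f$ simulates a query to $U_f$ or $U_f^\dagger$ with error $2^{-k}$.

**(a)** Take $k=\lceil\log^2N\rceil$, and let $f_s$ be the indicator function of $s\in\{0,1\}^k$. For $s\ne s'$, the product $C_{f_s}C_{f_{s'}}$ has both eigenvalues $1$ and $-1$. The two unitaries are therefore at operator-norm distance at least $\sqrt2$, for any relative phase. So an output within $1/2$ of $U_{f_s}$ determines $s$.

A learner with at most $2^{k/2}$ queries thus finds $s$ with probability $2/3-o(1)$, using the same number of queries to $C_{f_s}$. Unstructured search among $2^k$ items requires $\Omega(2^{k/2})$ queries [25]. This is $N^{\Omega(\log N)}$.

**(b)** Take $k=\lceil\log^{2/\gamma}N\rceil$, so that $2^{k^\gamma}$ exceeds every polynomial in $N$. Given an oracle $f$, run the supposed learner on simulated queries to obtain $U$. Apply $J_1^\dagger UJ_2^\dagger$ to a uniformly random basis state and measure. This predicts $f(x)$ at a uniformly random $x$. Accept if the prediction agrees with the oracle.

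Suppose that $f$ belongs to the family of Assumption A. When the learner succeeds, the prediction is wrong with probability at most $(1/10+2^{-k})^2$. So we accept with probability at least $0.66-o(1)$.

Now suppose that $f$ is a random function. By the hybrid argument of [25], flipping $f$ at an independent random point changes the final state of a $Q$-query learner by $O(Q\,2^{-k/2})$ on average. So we accept with probability at most $1/2+o(1)$.

The advantage exceeds $1/10$ and the distinguisher has size $\mathrm{poly}(N)$. This contradicts Assumption A. ∎
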